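\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\Bt}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Server Crashes in\\ Distributed Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning with several cooperating servers is meant to survive the loss of some of them. A server that crashes, however, takes its clients' data with it, so the objective changes while it is being minimized. We determine what this costs. Let $F$ of $M$ servers crash, and let the losses be smooth and strongly convex with condition number $\kappa$. The number of client--server epochs needed to reach relative accuracy $\eps$, with full weight on every surviving server, is of order
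\[
\sqrt\kappa\Big(\log\frac1\eps+F\log\Big(1+\frac1{M\max\{\eps,\sqrt{\eps/\kappa}\}}\Big)\Big).
\]
The upper bound is attained by a consensus-based algorithm that switches from gradient averaging to gradient tracking at a random epoch. The lower bound holds in high dimension for all randomized algorithms, with unlimited communication among the servers. The bounds match up to a constant when $F\le M^{1-\Omega(1)}$ and the total work is polynomial in $M$, and always up to the logarithm of the total work. Thus crashes turn linear convergence into an inverse-square law at moderate accuracy, and at high accuracy each crash costs as much as training again from the start.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{F}{ederated} learning \cite{mcmahan} fits a model to data that stay with the clients, and relies on one server to combine their updates. That server is a known weak point \cite{kairouz}. Bhattacharyya and Kalaimani \cite{bk} replace it by a network of $M$ servers. Each server is the only contact of its own group of clients, for instance the hospitals of one country. Their DFL algorithm runs in epochs of $T_C$ local gradient steps and $T_S$ consensus steps, and they bound the distance of its iterates from the optimum. Fault tolerance is a stated reason for this design, but no server fails in their analysis.

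We ask how much fault tolerance the design can deliver. The difficulty is that the client groups are disjoint. After a crash, part of the objective can no longer be evaluated. The survivors may drop that part, which moves the minimizer, or keep what they have learned about it, which is inexact. Starting again after each of $F$ crashes takes $O((F+1)\sqrt\kappa\log(1/\eps))$ epochs. One would hope to pay much less, since agreement under $F$ crashes takes only $F+1$ rounds on a complete graph \cite{lynch}.

The closest earlier work is that of Su and Vaidya \cite{sv}, whose notion of success we adopt. The output must minimize a weighted objective with weight one on each survivor and any weight in $[0,1]$ on each crashed agent. They prove asymptotic convergence for functions of one variable, using diminishing step sizes. Convergence with departing or unavailable participants is studied in \cite{hr,ruan,mifa}, and \cite{km} combines gradient tracking with regularization to cope with node failures. Crash-tolerant stochastic gradient descent for a shared objective is treated in \cite{as}, and the bit cost of computing one sum under crashes in \cite{chen}. Without failures, $\sqrt\kappa\log(1/\eps)$ is the optimal number of rounds \cite{arjevani,scaman}. We know of no earlier lower bound on the rounds needed for the problem of \cite{sv} that grows with the number of crashes, and of no algorithm shown to be optimal for it.

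Our answer has a short explanation. Dropping a fraction $m$ of the servers moves the minimizer by about $m$. Suppose a second fraction $m$ crashes before the iterates have caught up. Dropping these too moves the minimizer again. Keeping them leaves an error of about $\kappa m^2$, since their last gradients were taken at distance $m$. The critical fraction therefore solves $m\min\{1,\kappa m\}=\eps$, and equals
\begin{equation}\label{eq:omega}
\omega:=\max\{\eps,\sqrt{\eps/\kappa}\}.
\end{equation}

The contributions are the following.
\begin{itemize}
\item We give an algorithm whose number of epochs is of order
\begin{equation}\label{eq:Pstar}
P^\star:=\sqrt\kappa\Big(\log\frac1\eps+F\log\Big(1+\frac1{M\omega}\Big)\Big).
\end{equation}
It uses one local gradient and a short consensus period per epoch, and never counts the crashes. A deterministic version uses longer server periods (Theorem~\ref{thm:upper}).
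\item We prove that no algorithm does better, up to a factor $J$ in the second term (Theorem~\ref{thm:lower}). The factor is at most logarithmic in the total work. It is constant when $F\le M^{1-\Omega(1)}$ and that work is polynomial in $M$. The bound allows randomization, arbitrary local training and messages of any size.
\item We show that longer local training reduces the price of crashes at high accuracy, but only by a factor logarithmic in $T_C$ (end of Section~\ref{sec:main}).
\end{itemize}
The algorithm combines Nesterov's method \cite{nesterov}, gradient tracking \cite{nos} and repeated consensus steps \cite{ye}. The lower bound uses a chain of coordinates split between clients \cite{arjevani}, and random directions with dead zones \cite{ws}. The new ingredients are the random switch, and an instance in which each crash opens a fresh hard problem whose last piece is held by the servers that crash next.

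\noindent\textit{Notations:} $\nrm{\cdot}$ is the Euclidean or spectral norm, $\nrm{\cdot}_1$ is the $\ell_1$ norm, $x_+=\max\{x,0\}$, and logarithms are natural.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:res} gives the algorithm, the intermediate results and the two theorems. Section~\ref{sec:num} evaluates the bound in its different regimes, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}
\subsection{System Model}\label{sec:model}
The architecture is that of \cite{bk}. The servers $\Sv=\{1,\dots,M\}$ are the vertices of an undirected graph $\mathcal G$, and each has $N$ clients of its own. Client $j$ of server $i$ holds a loss $f^{ij}:\R^d\to\R$. An \emph{epoch} has two periods. First, each client evaluates its loss and gradient at up to $T_C$ points and reports to its server. Then the servers exchange messages along $\mathcal G$ for $T_S$ synchronous iterations and report back to their clients.

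At most $F\le M/2$ servers \emph{crash}. A server may crash at any moment, and its last message may reach any subset of its neighbours. It is then silent forever, and its clients are cut off. The crash schedule is unknown to the algorithm and does not depend on its random choices. A server that never crashes is a \emph{survivor}. Let $\Sv_p$ be the set of servers alive at the end of epoch $p$, with $\Sv_0=\Sv$. The number of crashes in epochs $p,\dots,p'$ is
\[
c[p,p']:=|\Sv_{p-1}|-|\Sv_{p'}|,\qquad c_p:=c[p,p].
\]

The edges carry symmetric weights $a_{il}\ge0$ with $\sum_{l\ne i}a_{il}\le1/2$, and $a_{il}=0$ for non-edges. We need the live part of the graph to stay connected.

\begin{assumption}\label{as:graph}
There is $\lambda\in(0,1]$ such that, if $\U$ is the set of live servers after any iteration, then for all $x\in\R^{\U}$,
\[
\sum_{i,l\in\U,\ i<l}a_{il}(x_i-x_l)^2\ge\lambda\min_{t\in\R}\sum_{i\in\U}(x_i-t)^2 .
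\]
\end{assumption}

\subsection{Distributed Federated Learning under Crashes}
Let $f^i=\frac1N\sum_jf^{ij}$, and let $w_0$ be the common initial model.

\begin{assumption}\label{as:smooth}
Every $f^{ij}$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:het}
For all servers $i,l$ and all $w$, we have $\nrm{\nabla f^i(w)-\nabla f^l(w)}\le\theta$ and $\nrm{\nabla f^i(w_0)}\le\theta$.
\end{assumption}

The analysis in \cite{bk} assumes bounded gradients, which no strongly convex function on $\R^d$ has. Assumption~\ref{as:het} keeps two consequences of that hypothesis, up to a factor of two.

For a probability vector $\pi$ on $\Sv$, let $f_\pi=\sum_i\pi_if^i$ and let $w_\pi$ be its minimizer. Following \cite{sv}, call $\pi$ \emph{valid} if $\pi_i=\max_l\pi_l$ for every survivor $i$. An algorithm \emph{succeeds} if, for some valid $\pi$, the output of every survivor is within $\eps\theta/\mu$ of $w_\pi$. Without crashes, this is the usual task of minimizing $\frac1M\sum_if^i$.

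After translating and rescaling, we take $w_0=0$, $\mu=\theta=1$ and $L=\kappa$. We assume $0<\eps\le1/2$.

\section{Results}\label{sec:res}
\subsection{Algorithm}
Averaging the current gradients forgets a crashed server at once. Gradient tracking remembers its last gradient. Algorithm~\ref{alg:sdfl} does the former up to a random epoch $p_0$, and the latter afterwards. For a failure probability $\delta\in(0,1)$, set
\begin{gather*}
\gamma=\kappa^{-1/2},\qquad q=e^{-\gamma/2},\qquad b=1/600,\\
H_0=\Big\lceil2\sqrt\kappa\log\frac1{b\eps}\Big\rceil,\qquad H=\Big\lfloor2\sqrt\kappa\log\frac\omega\eps\Big\rfloor,\\
B=8\sqrt\kappa F\log\Big(1+\frac1{bM\omega}\Big),\qquad R=\lfloor B/\delta\rfloor+1,\\
\bar P=H_0+R+H,\quad \eta=\frac{b\eps}{18\kappa\bar P^2},\quad T=\Big\lceil\frac2\lambda\log\frac M\eta\Big\rceil.
\end{gather*}
Every server period has $T_S=2T$ iterations. The first $T$ are idle except in epoch $p_0$, when they are used for \emph{flooding}: each server forwards all gradients it has seen, labelled by their origin. This is the only epoch in which a message holds more than one vector. The last $T$ are consensus iterations,
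\begin{equation}\label{eq:cons}
h^i\leftarrow h^i+\sum_{l\text{ heard by }i}a_{il}(h^l-h^i).
\end{equation}

\begin{algorithm}[t]
\caption{Switched DFL}\label{alg:sdfl}
\begin{algorithmic}
\STATE \textbf{Initialize:} $x^i_0=z^i_0=0$, and a common $p_0$ drawn uniformly from $\{H_0+1,\dots,H_0+R\}$
\FOR{$p=1,\dots,p_0+H$, at every live server $i$}
\STATE Send $y^i_p=(x^i_{p-1}+\gamma z^i_{p-1})/(1+\gamma)$ to the clients
\STATE Average their gradients to get $g^i_p=\nabla f^i(y^i_p)$
\STATE Set $v^i_p=g^i_p$ if $p\le p_0$
\STATE Set $v^i_p=h^i_{p-1}+g^i_p-g^i_{p-1}$ if $p>p_0$
\IF{$p=p_0$}
\STATE Flood for $T$ iterations, and let $h^i$ be the average of all $v^l_p$ seen, including $v^i_p$
\ELSE
\STATE Set $h^i=v^i_p$
\ENDIF
\STATE Run $T$ iterations of \eqref{eq:cons}, and call the result $h^i_p$
\STATE $x^i_p=y^i_p-h^i_p/\kappa$
\STATE $z^i_p=(1-\gamma)z^i_{p-1}+\gamma(y^i_p-h^i_p)$
\ENDFOR
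\STATE \textbf{Output:} $x^i_{p_0+H}$
\end{algorithmic}
\end{algorithm}

\subsection{Intermediate Results}
Lemmas~\ref{lem:cons}--\ref{lem:quiet} analyse the algorithm. Lemmas~\ref{lem:inst} and~\ref{lem:hide} concern the hard instance.

\subsubsection{Analysis of the algorithm}
We first describe what a server period computes when crashes interrupt it.

\begin{lemma}\label{lem:cons}
For every epoch $p$ there is a probability vector $\pi_p$ with the following properties.
\begin{enumerate}
\item[(a)] It is supported on $\Sv_{p-1}$ and has entries at most $1/|\Sv_p|$. The vector $\pi_{p_0}$ is valid.
\item[(b)] For $i\in\Sv_p$, $h^i_p=\sum_l\pi^i_{p,l}v^l_p$, where $\pi^i_p$ is a probability vector on $\Sv_{p-1}$ with $\nrm{\pi^i_p-\pi_p}_1\le\eta$.
\item[(c)] For $p\le p'$, $\nrm{\pi_p-\pi_{p'}}_1\le4c[p,p']/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider an iteration of \eqref{eq:cons} with scalar values. For the analysis, let a server that crashes in it perform the update with exactly those neighbours that heard it and stay alive, and keep its value afterwards. The iteration then multiplies the values by the doubly stochastic matrix $W=I-\mathcal L$. Here $0\preceq\mathcal L\preceq I$ is the Laplacian of a weighted subgraph containing all edges among the servers that stay alive.

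Let $V_t$ be the sum of squared deviations of the live values from their mean after $t$ iterations. Let $x$ be the centred vector of live values before iteration $t$. Since $(1-s)^2(1+2s)\le1$ on $[0,1]$, Assumption~\ref{as:graph} gives
\[
V_{t-1}=\nrm x^2\ge\nrm{Wx}^2+2\ip{Wx}{\mathcal LWx}\ge(1+2\lambda)V_t .
\]
Let $\Pi$ be the product of the $T$ matrices, and let $\bar\pi$ be the mean of its rows indexed by $\Sv_p$. The columns of $\Pi$ sum to one, so $\bar\pi_l\le1/|\Sv_p|$. Starting from a coordinate vector, for which $V_0\le1$, we get
\begin{equation}\label{eq:mix}
|\Pi_{il}-\bar\pi_l|\le(1+2\lambda)^{-T/2}\le\eta/M,\qquad i\in\Sv_p .
\end{equation}
For $p\ne p_0$, this proves (a) and (b) with $\pi_p=\bar\pi$.

For $p=p_0$, let $\U$ be the set of servers alive after the flooding. Apply \eqref{eq:mix} to a crash-free period on $\U$. There $\bar\pi_l=1/|\U|>\eta/M$, so all entries of $\Pi$ are positive, and the graph induced on $\U$ has diameter at most $T$. Hence each $i\in\U$ starts the consensus iterations with a uniform average over a set that contains $\U$ and lies in $\Sv_{p-1}$. Let $\tilde\pi^i$ be its weight vector. Its entries are at most $1/|\Sv_p|$ and are maximal on $\U$, which contains all survivors. Both properties pass to $\pi_p=\sum_i\bar\pi_i\tilde\pi^i$, and (b) follows from \eqref{eq:mix}.

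In (c), both vectors are supported on $\Sv_{p-1}$ and have entries at most $1/|\Sv_{p'}|$. Each is therefore at $\ell_1$ distance $c[p,p']/|\Sv_{p'}|$ from the constant vector $1/|\Sv_{p'}|$ on $\Sv_{p-1}$. Finally, $|\Sv_{p'}|\ge M/2$.
\end{proof}

The next lemma is a standard estimate for accelerated steps with gradient errors, in the spirit of \cite{slb}. We prove the form that we need.

\begin{lemma}\label{lem:agd}
Let $f$ be $1$-strongly convex and $\kappa$-smooth with minimizer $w^*$, and put
\[
E(x,z)=\big(2(f(x)-f(w^*))+\nrm{z-w^*}^2\big)^{1/2}.
\]
Let $y=(x+\gamma z)/(1+\gamma)$. For any $h$, let $x^+=y-h/\kappa$ and $z^+=(1-\gamma)z+\gamma(y-h)$. Then $x$ and $y$ are within $E(x,z)$ of $w^*$, and
\[
E(x^+,z^+)\le qE(x,z)+\sqrt2\,\gamma\nrm{h-\nabla f(y)} .
\]
\end{lemma}
\begin{proof}
The first claim follows from strong convexity. For the second, take $w^*=0$ and $f(w^*)=0$, and suppose first that $h=\nabla f(y)$. Smoothness gives $f(x^+)\le f(y)-\gamma^2\nrm h^2/2$. Also,
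$\gamma((1-\gamma)z+\gamma y)=(1-\gamma)(y-x)+\gamma y$. Expanding $\nrm{z^+}^2$ and using convexity of the squared norm, we obtain
\begin{align*}
\tfrac12E(x^+,z^+)^2\le{}&(1-\gamma)\big(f(y)+\ip h{x-y}+\tfrac12\nrm z^2\big)\\
&+\gamma\big(f(y)-\ip hy+\tfrac12\nrm y^2\big).
\end{align*}
The first bracket is at most $\frac12E(x,z)^2$ by convexity, and the second is at most $0$ by strong convexity. So $E(x^+,z^+)\le qE(x,z)$.

An error $e$ in $h$ moves $x^+$ by $\nrm e/\kappa$ and $z^+$ by $\gamma\nrm e$. The function $\sqrt{2f}$ is $\sqrt\kappa$-Lipschitz, because $\nrm{\nabla f}^2\le2\kappa f$. Hence $E$ changes by at most $\sqrt2\gamma\nrm e$.
\end{proof}

Call an interval of epochs $[p,p']$ \emph{heavy} if
\[
c[p,p']>bM\omega\,q^{-(p'-p+1)/2}.
\]
The threshold grows exponentially with the length, so heavy intervals cover few epochs.

\begin{lemma}\label{lem:heavy}
At most $B$ epochs lie in heavy intervals.
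\end{lemma}
\begin{proof}
A heavy interval $I$ with $c$ crashes satisfies
\[
e^{\gamma|I|/4}<\frac c{bM\omega}\le\Big(1+\frac1{bM\omega}\Big)^c .
\]
Thus $|I|\le4\sqrt\kappa\,c\log(1+1/(bM\omega))$, and there are finitely many heavy intervals. A minimal subfamily with the same union covers each epoch at most twice. Summing over this subfamily counts at most $2F$ crashes.
\end{proof}

\begin{lemma}\label{lem:quiet}
Suppose that no interval in $[1,p_0+H]$ with $p_0$ as an endpoint is heavy. Then every survivor's output is within $\eps$ of $w^*:=w_{\pi_{p_0}}$.
\end{lemma}
\begin{proof}
\emph{Disagreement.} We claim that after epoch $p$ the vectors $h^i_p$ of live servers differ pairwise by at most $5\eta$, and the vectors $x^i_p$, and likewise $z^i_p$, by at most $5\eta p$. Assume this for earlier epochs. The $y^i_p$ differ by at most $5\eta(p-1)\le1/\kappa$. So the $g^i_p$ differ by at most $2$, and the $v^i_p$ by at most $5$. By Lemma~\ref{lem:cons}(b), each $h^i_p$ is within $5\eta/2$ of $\sum_l\pi_{p,l}v^l_p$. The claim for epoch $p$ follows from the update rules.

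Fix a survivor and omit its superscript. Since $\nrm{g^l_p-\nabla f^l(y_p)}\le5\kappa\eta\bar P$ for $l\in\Sv_{p-1}$, we have
\begin{equation}\label{eq:ideal}
h_p\approx\begin{cases}\nabla f_{\pi_p}(y_p),&p\le p_0,\\
h_{p-1}+\nabla f_{\pi_p}(y_p)-\nabla f_{\pi_p}(y_{p-1}),&p>p_0,\end{cases}
\end{equation}
with an error of at most $18\kappa\eta\bar P=b\eps/\bar P$ in each epoch. We apply Lemma~\ref{lem:agd} to $f=f_{\pi_{p_0}}$ in all epochs, and write $E_p=E(x_p,z_p)$ and $e_p=h_p-\nabla f(y_p)$.

\emph{Before the switch.} For $p<p_0$, Assumption~\ref{as:het} and Lemma~\ref{lem:cons}(c) give
\[
\nrm{e_p}\le b\eps+2c[p,p_0]/M\le3b\omega\,q^{-(p_0-p+1)/2}.
\]
We have $E_0\le\sqrt2$, $q^{p_0-1}\le b\eps$ and $1-\sqrt q\ge7\gamma/32$. Hence
\begin{equation}\label{eq:pre}
E_{p_0-1}\le\sqrt2\,b\eps+\frac{3\sqrt2\,\gamma b\omega}{q(1-\sqrt q)}\le34b\omega .
\end{equation}

\emph{After the switch.} We prove by induction that
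\begin{equation}\label{eq:ind}
E_{p_0-1+t}\le\tfrac12\omega q^t,\qquad0\le t\le H+1 .
\end{equation}
The case $t=0$ follows from \eqref{eq:pre}. Let $t\ge1$, assume \eqref{eq:ind} for smaller indices, and let $p_0\le p\le p_0-1+t$. Put $D_u=\nabla f_{\pi_u}-\nabla f_{\pi_{u-1}}$. Summation by parts in \eqref{eq:ideal} gives
\[
\nrm{e_p}\le b\eps+\Big\Vert\sum_{u=p_0+1}^p\big(D_u(y_p)-D_u(y_{u-1})\big)\Big\Vert .
\]
By Lemma~\ref{lem:cons}(c), $D_u$ is Lipschitz with constant $4\kappa(c_{u-1}+c_u)/M$. By induction, $\nrm{y_p-y_{u-1}}\le\omega q^{u-1-p_0}$. The last norm is therefore at most
\begin{equation}\label{eq:stale}
\frac{4\kappa\omega}M\,(q^{-1}+q^{-2})\sum_{u=p_0}^pc_u\,q^{u-p_0+1}.
\end{equation}
Number the crashes from epoch $p_0$ onwards in order of time. If crash $k$ occurs in epoch $u\le p$, then $k\le c[p_0,u]$. Since $[p_0,u]$ is not heavy, $q^{u-p_0+1}\le\min\{1,(bM\omega/k)^2\}$. Comparison with an integral bounds the sum in \eqref{eq:stale} by $2bM\omega$. So \eqref{eq:stale} is at most $35b\kappa\omega^2$.

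If $p>p_0$, then $H\ge1$, so $\omega>\eps$ and $\kappa\omega^2=\eps$. If $p=p_0$, the sum of the $D_u$ terms is empty. In both cases $\nrm{e_p}\le36b\eps$. Now $\sqrt2\gamma/(1-q)\le4$ and $\eps\le\omega q^H\le1.65\,\omega q^t$. Lemma~\ref{lem:agd} yields
\[
E_{p_0-1+t}\le34b\omega q^t+144b\eps\le272\,b\omega q^t,
\]
which proves \eqref{eq:ind}. At $t=H+1$ we get $\nrm{x_{p_0+H}-w^*}\le\eps/2$, and this holds for each survivor.
\end{proof}

\subsubsection{A hard instance}
Let $N\ge2$ and $\kappa\ge11$. Fix integers $n\ge0$, $1\le k\le M$, $\tau\ge1$, $J\ge1$ and $G\ge2$ with $nJGk\le M$. Put
\[
m=\frac kM,\qquad K=\frac\kappa{11},\qquad r=\frac m{32},\qquad\varphi=\frac m{2200}.
\]

\emph{Crashes.} Choose disjoint groups of $k$ servers, indexed by $(s,\ell,g)$ with $1\le s\le n$, $1\le\ell\le J$ and $1\le g\le G$. Draw independent uniform \emph{secrets} $\sigma_s\in\{1,\dots,G\}^J$. The \emph{batch} $\Bt_s$ is the union of the $J$ groups $(s,\ell,\sigma_{s,\ell})$. It crashes at the start of epoch $s\tau+1$. No other server crashes. We also write $\Bt_{n+1}=\Sv$.

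\emph{Variables.} Split the model as $w=(\xi_1,\dots,\xi_n,\tilde w)$, where $\xi_s=(\xi_{s,1},\dots,\xi_{s,J})\in(\R^G)^J$ and $\tilde w\in\R^{d'}$. Independently of the secrets, draw a uniformly random orthonormal family $u_{s,t}\in\R^{d'}$, for $0\le s\le n$ and $0\le t\le\tau+2$. Put $\zeta_{s,t}(w)=\ip{u_{s,t}}{\tilde w}$.

Let $\nu_1,\dots,\nu_G\in\R^G$ be the vertices of a regular simplex, so they are unit vectors with sum zero and negative pairwise inner products. Set $\mathrm{lin}^i(w)=\frac14\ip{\nu_g}{\xi_{s,\ell}}$ if server $i$ is in group $(s,\ell,g)$, and $\mathrm{lin}^i=0$ if it is in no group.

\emph{Gates.} For $\sigma\in\{1,\dots,G\}^J$, define the closed convex set
\[
Y_\sigma=\{(t_1\nu_{\sigma_1},\dots,t_J\nu_{\sigma_J}):t_1,\dots,t_J\ge m/16\}.
\]
These sets are more than $2r$ apart, and more than $r$ from the origin. Put $\psi_0=1$, and for $s\ge1$ put
\[
\psi_s=\big(1-\operatorname{dist}(\xi_s,Y_{\sigma_s})^2/r^2\big)_+^2 .
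\]
Let $\chi(0)=0$ and $\chi'(x)=\min\{1,(2-|x|)_+\}$, so that $\chi(x)=x$ on $[-1,1]$. The $s$-th \emph{gate} is
\[
\Gamma_s(w)=\varphi r\,\psi_s\,\chi(\zeta_{s,0}/r).
\]

\emph{Links.} Let $[w]=\sqrt{1+\nrm w^2}$, and let $\varrho>0$ be small. Put $\beta_0=\beta_{\tau+1}=K^{-1/4}$, and $\beta_t=1$ for $1\le t\le\tau$. For $1\le t\le\tau+1$, define the \emph{link}
\[
\Lambda_{s,t}(w)=\tfrac K2\big(\beta_{t-1}\zeta_{s,t-1}-\beta_t\zeta_{s,t}-\varrho[w]\big)_+^2 .
\]
With $\Phi(0)=0$ and $\Phi'(x)=\min\{Kx_+,1/8\}$, the \emph{last link} is
\[
\Lambda_{s,\tau+2}(w)=\Phi\big(\zeta_{s,\tau+1}-\zeta_{s,\tau+2}-\varrho[w]\big).
\]

\emph{Losses.} Write $t\equiv j$ if $t$ and $j$ have equal parity. Let $N_t$ be the number of $j\in\{1,\dots,N\}$ with $j\equiv t$, so $N/N_t\le3$. Set
\begin{multline}\label{eq:loss}
f^{ij}=\nrm w^2+\mathrm{lin}^i+\sum_{s=0}^n\Big(-\Gamma_s+\sum_{\substack{1\le t\le\tau+1\\ t\equiv j}}\frac N{N_t}\Lambda_{s,t}\\
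+\mathbf 1\{i\in\Bt_{s+1}\}\,\Lambda_{s,\tau+2}\Big).
\end{multline}
Dropping $\Bt_s$ moves the minimizer into $Y_{\sigma_s}$ and opens gate $s$. The gate pushes on a chain of links, and only $\Bt_{s+1}$ holds the last link of that chain. The next lemma shows that no choice of valid weights escapes all the chains.

\begin{lemma}\label{lem:inst}
If $\varrho$ is small enough in terms of $n,\tau,m,\kappa$, then \eqref{eq:loss} satisfies Assumptions~\ref{as:smooth} and~\ref{as:het}. Moreover, for every valid $\pi$ there is $s\in\{0,\dots,n\}$ with
\begin{equation}\label{eq:signal}
\zeta_{s,\tau+2}(w_\pi)\ge10^{-6}\,m\min\{1,\kappa m\}\,e^{-10(\tau+1)/\sqrt\kappa}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Assumptions.} All terms have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere. The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. Hence $\nrm{\nabla\psi_s}\le4/r$ and $\nrm{\nabla^2\psi_s}\le12/r^2$. Using $|\chi|\le3/2$ and $|\chi'|,|\chi''|\le1$, we get $\nrm{\nabla^2\Gamma_s}\le27\varphi/r<1/2$. Different gates involve orthogonal subspaces.

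Each link has the form $h(\ip vw-\varrho[w])$, where $\nrm v^2\le2$, $0\le h''\le K$ and $0\le h'(x)\le Kx_+$. Since $\nrm{\nabla[w]}\le1$ and $\nrm{\nabla^2[w]}\le1/[w]$, its Hessian is $h''vv^\top+O(\varrho K)$, uniformly in $w$ and $d$. The links with $t\le\tau+1$ held by one client involve disjoint coordinates, and so do its last links. The eigenvalues of $\nabla^2f^{ij}$ thus lie in $[3/2,\,5/2+8K]$, up to an error that vanishes with $\varrho$. For small $\varrho$ they lie in $[1,\kappa]$.

The $f^i$ differ from a common function only by $\mathrm{lin}^i$ and at most one last link. These terms have a total gradient of norm at most $1/4+(\sqrt2+\varrho)/8\le1/2$. Also $\nrm{\nabla f^i(0)}\le1/4+\varphi\le1$. So Assumption~\ref{as:het} holds, and $\nrm{w_\pi}\le1$.

\emph{Choice of $s$.} On the unit ball, setting $\varrho=0$ changes $\nabla f_\pi$ by $O(\varrho)$, uniformly in $\pi$ and $d$. By strong convexity, it moves $w_\pi$ by $O(\varrho)$. It is therefore enough to prove \eqref{eq:signal} for $\varrho=0$ with a larger constant. In that case $f_\pi$ separates over $s$, so we only need a stationary point of one part.

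Put $\alpha_i=\pi_i/\max_l\pi_l$, which equals one for survivors. For $1\le s\le n$, call $\Bt_s$ \emph{dropped} if $\sum_i(1-\alpha_i)\ge k/2$ in each of its $J$ groups. Let $s$ be the last index of a dropped batch, or $0$ if there is none. The total weight $\varpi$ that $\pi$ gives to $\Bt_{s+1}$ is at least $m/2$. Indeed, either $s=n$ and $\varpi=1$, or some group of $\Bt_{s+1}$ has $\sum_i\alpha_i>k/2$, and $\pi_i\ge\alpha_i/M$.

Suppose $s\ge1$. Since the $\nu_g$ sum to zero, $\nrm w^2+\sum_i\pi_i\mathrm{lin}^i$ is stationary in $\xi_s$ at
\[
\xi_{s,\ell}=\frac{\sum_{i\in\text{group }(s,\ell,\sigma_{s,\ell})}(1-\alpha_i)}{8\sum_{i\in\Sv}\alpha_i}\;\nu_{\sigma_{s,\ell}} .
\]
This point is in $Y_{\sigma_s}$, where $\psi_s=1$ and $\nabla\psi_s=0$. So $f_\pi$ is also stationary in $\xi_s$ there. For $s=0$ we have $\psi_0=1$ by definition.

\emph{The chain.} Put $Z_t=K^{1/4}\zeta_{s,t}$ for $1\le t\le\tau$, and $Z_t=\zeta_{s,t}$ for $t\in\{0,\tau+1,\tau+2\}$. Put $I_t=\sqrt K(Z_{t-1}-Z_t)$ for $1\le t\le\tau+1$, and $I_{\tau+2}=\varpi K(Z_{\tau+1}-Z_{\tau+2})$. Suppose that
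\begin{equation}\label{eq:region}
\text{all }I_t\ge0,\qquad|Z_0|\le r,\qquad I_{\tau+2}\le\varpi/8 .
\end{equation}
Then stationarity in the $\zeta_{s,t}$ reads
\begin{align*}
I_{\tau+2}&=2Z_{\tau+2},&I_{\tau+1}&=I_{\tau+2}+2Z_{\tau+1},\\
\varphi&=I_1+2Z_0,&I_t&=I_{t+1}+2Z_t/\sqrt K\quad(1\le t\le\tau).
\end{align*}
Solving backwards shows that all $Z_t$, all $I_t$ and $\varphi$ are positive multiples of $Z_{\tau+2}$. So the system has a positive solution. It satisfies $Z_0\le\varphi/2$ and $I_{\tau+2}\le\varphi$, which imply \eqref{eq:region}.

Let $X_t=\max\{Z_t,I_t/2\}$. For $2\le t\le\tau+1$, the equations give
\[
X_{t-1}\le(1+1/\sqrt K)(1+2/\sqrt K)X_t\le e^{3/\sqrt K}X_t .
\]
They also give $\varphi\le4e^{3/\sqrt K}X_1$ and
\[
X_{\tau+1}\le2Z_{\tau+1}=2\Big(1+\frac2{\varpi K}\Big)Z_{\tau+2}\le\frac{90\,Z_{\tau+2}}{\min\{1,\kappa m\}} .
\]
Therefore $Z_{\tau+2}\ge(\varphi/360)\min\{1,\kappa m\}e^{-3(\tau+1)/\sqrt K}$. Since $360\cdot2200<10^6$ and $3\sqrt{11}<10$, the lemma follows.
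\end{proof}

For the lower bound we allow more than Section~\ref{sec:model} does. A client may choose each query from its own earlier answers, all answers given to anyone in earlier epochs, the crashes so far, and shared random bits. The outputs may be arbitrary functions of all answers, crashes and random bits. This includes the DFL algorithm of \cite{bk}, with any $T_S$ and on any graph. An algorithm with at most $P$ epochs makes at most
\[
Q:=MNT_CP
\]
queries.

\begin{lemma}\label{lem:hide}
Suppose $P\le(n+1)\tau$ and $nQ\le G^J/10$. If $d'$ is large enough, then for any algorithm, with probability at least $4/5$, every output $\hat w$ satisfies $|\zeta_{s,\tau+2}(\hat w)|\le\varrho[\hat w]$ for all $s$.
\end{lemma}
\begin{proof}
Run the algorithm with the same crashes but with \emph{truncated} losses. In epoch $p$, delete from \eqref{eq:loss} all last links, the gates $\Gamma_s$ with $p\le s\tau$, and the links $\Lambda_{s,t}$ with $t>p-s\tau$. Call $u_{s,t}$ \emph{visible} to a client with index $j$ in epoch $p$ if $t\le\tau+1$ and
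\[
t<p-s\tau,\qquad\text{or}\qquad t=p-s\tau\ge1\text{ and }t\equiv j .
\]
In the truncated run, a query of this client is a function of the random bits, its visible directions, and the secrets $\sigma_s$ with $s\tau<p$. The outputs do not involve any $u_{s,\tau+2}$. We bound two bad events in this run.

The first is that some query in an epoch $p\le s\tau$ has $\operatorname{dist}(\xi_s,Y_{\sigma_s})\le r$. The query is independent of $\sigma_s$, and is within $r$ of at most one of the $G^J$ sets $Y_\sigma$. So this event has probability at most $nQG^{-J}\le1/10$.

The second is that $|\zeta_{s,t}(w)|>\varrho[w]/3$ for some query $w$ and some direction invisible to its client, or for some output $w$ and $t=\tau+2$. Condition on the random bits, the secrets and the directions on which $w$ depends. Any other direction is then uniform on the unit sphere of a subspace of dimension at least $d'-D$, where $D=(n+1)(\tau+3)$. By Chebyshev's inequality, the event has probability at most $9(Q+M)D/(\varrho^2(d'-D))$. This is at most $1/10$ for large $d'$.

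Suppose neither event occurs. We check that every deleted term vanishes near each query of a client that holds it. For gates this is immediate. For a link it suffices that both of its directions are invisible, since its argument is then negative. A deleted link with $t\le\tau+1$ has $t>p-s\tau$ and $t\equiv j$. Thus $t-1\ge p-s\tau$ and $t-1\not\equiv j$, and both directions are invisible. The last link of chain $s$ is held by clients of $\Bt_{s+1}$, who make queries only when $p\le(s+1)\tau$. Its directions have $t\ge\tau+1>p-s\tau$ and are invisible too. By induction on the queries, the true run coincides with the truncated one.
\end{proof}

\subsection{Main Result}\label{sec:main}
Recall $\omega$ and $P^\star$ from \eqref{eq:omega} and \eqref{eq:Pstar}. All constants in the two theorems are absolute.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:graph}--\ref{as:het} hold, and let at most $F\le M/2$ servers crash.
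\begin{enumerate}
\item[(a)] For every crash schedule, Algorithm~\ref{alg:sdfl} succeeds with probability at least $1-\delta$. It uses $O(P^\star/\delta)$ epochs, with $T_C=1$ and $T_S=O\big(\lambda^{-1}\log(M\kappa/(\eps\delta))\big)$.
\item[(b)] With $T_C=2$, $T_S=M-1$ and messages of $O(M)$ vectors, a deterministic algorithm always succeeds in $O(P^\star)$ epochs, and all survivors output the same model.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:heavy}, $p_0$ lies in a heavy interval with probability at most $B/R\le\delta$. Otherwise Lemma~\ref{lem:quiet} applies, and $\pi_{p_0}$ is valid by Lemma~\ref{lem:cons}. The bounds on $\bar P$ and $T$ follow from $\log(1+x/b)\le b^{-1}\log(1+x)$.

(b) Flood all gradients in every epoch. We recall the classical argument that the live servers then agree \cite{lynch}. Suppose that after $M-1$ iterations a live server has a gradient and a live neighbour lacks it. The former first received it in the last iteration. Each sender along the way first received it one iteration before passing it on. So $M$ distinct servers have held it, including the neighbour, a contradiction. Since the live graph is connected, all live servers hold the gradients of the same set $\mathcal R_p$, and $\Sv_p\subseteq\mathcal R_p\subseteq\Sv_{p-1}$.

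Use $\mathcal R_p$ in place of $\Sv_p$ to count crashes, and average exactly over $\mathcal R_p$. The conclusions of Lemma~\ref{lem:cons} then hold with $\eta=0$, and the servers know which past intervals are heavy. Run the rule for $p<p_0$ in the background at all times. Alongside it, run one \emph{attempt}, which copies the background state and uses the current epoch as $p_0$. The first attempt starts in epoch $H_0+1$. Abandon an attempt as soon as a heavy interval with endpoint $p_0$ is seen, and start a new one in the next epoch. Every epoch of an abandoned attempt lies in a heavy interval. By Lemma~\ref{lem:heavy}, some attempt finishes by epoch $H_0+B+H+1$, and it succeeds by Lemma~\ref{lem:quiet}.
\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $c_0,\eps_0>0$ with the following property. Let $N\ge2$, $\kappa\ge11$, $\eps\le\eps_0$ and $1\le F\le M/2$. Given $T_C$ and $P$, put $Q=MNT_CP$ and
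\[
J=\Big\lceil\frac{\log(10FQ)}{\log\lfloor M/F\rfloor}\Big\rceil ,
\]
and let $d$ be large enough in terms of these parameters. Suppose that a randomized algorithm with at most $P$ epochs succeeds with probability at least $1/2$, for all losses satisfying Assumptions~\ref{as:smooth} and~\ref{as:het} and all schedules of at most $F$ crashes. Then
\[
P\ge c_0\sqrt\kappa\Big(\log\frac1\eps+\frac FJ\log\Big(1+\frac1{M\omega}\Big)\Big).
\]
This holds even if $\mathcal G$ is complete and $T_S$ and the message sizes are unlimited.
\end{theorem}
\begin{proof}
Put $C_0=e^{28}$ and $\eps_0=C_0^{-2}$. Since $\omega\le\sqrt\eps$, we have $C_0\omega\le1$. Take any integer $k$ with $C_0M\omega\le k\le M$, and set
\[
G=\Big\lfloor\frac MF\Big\rfloor,\quad n=\Big\lfloor\frac F{Jk}\Big\rfloor,\quad\tau=\Big\lceil\frac{\sqrt\kappa}{40}\log\frac m\omega\Big\rceil,
\]
where $m=k/M$. The hard instance has $nJk\le F$ crashes. It satisfies $nJGk\le M$ and $nQ\le G^J/10$.

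Since $\omega\min\{1,\kappa\omega\}=\eps$ and $m\ge\omega$, we have $m\min\{1,\kappa m\}\ge\eps m/\omega$. Also $10(\tau+1)/\sqrt\kappa\le\frac14\log(m/\omega)+6.1$. The right side of \eqref{eq:signal} is thus at least
\[
10^{-6}e^{-6.1}(m/\omega)^{3/4}\eps\ge2\eps .
\]
Choose $\varrho<\eps/3$ small enough for Lemma~\ref{lem:inst}, and suppose $P\le(n+1)\tau$. An output $\hat w$ within $\eps$ of some $w_\pi$ has $[\hat w]\le3$. On the event of Lemma~\ref{lem:hide}, it would follow that $\zeta_{s,\tau+2}(w_\pi)\le\eps+3\varrho<2\eps$ for all $s$. For valid $\pi$ this contradicts Lemma~\ref{lem:inst}. So the algorithm succeeds with probability at most $1/5$ on average over the instance, and hence on some fixed instance. We conclude that
\begin{equation}\label{eq:final}
P>(n+1)\tau\ge\max\Big\{1,\frac F{Jk}\Big\}\frac{\sqrt\kappa}{40}\log\frac k{M\omega}.
\end{equation}

Taking $k=M$ gives $P\ge\sqrt\kappa\log(1/\eps)/80$. Now take $k=\lceil C_0M\omega\rceil$. If $k=1$, then $\log\frac1{M\omega}\ge\frac12\log(1+\frac1{M\omega})$. If $k>1$, then $k\le2C_0M\omega$, and
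\[
\frac1k\log\frac k{M\omega}\ge\frac1{2C_0M\omega}\ge\frac1{2C_0}\log\Big(1+\frac1{M\omega}\Big).
\]
In both cases \eqref{eq:final} gives the second term of the bound.
\end{proof}

The theorems differ only by the factor $J=O(\log Q)$. Suppose that $F\le M^{1-\Omega(1)}$, and that $N$, $T_C$, $\kappa$ and $\log(1/\eps)$ are polynomially bounded in $M$. Then an algorithm with $O(P^\star)$ epochs has $Q\le M^{O(1)}$ and $J=O(1)$. In this range the optimal number of epochs is $\Theta(P^\star)$.

The dependence of $J$ on $T_C$ cannot be removed. Fix $k$, flood as in Theorem~\ref{thm:upper}(b), and run Nesterov's method in parallel for every set obtained by deleting at most $k$ of the live servers. This needs $T_C\le(M+1)^k$. One of these runs finishes with a valid answer unless more than $k$ servers crash meanwhile, in which case we restart. The total is
\[
O\Big(\Big(1+\frac F{k+1}\Big)\sqrt\kappa\log\frac1\eps\Big)
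\]
epochs. Conversely, let $F$, $N$, $\kappa$ and $\log(1/\eps)$ be as in the previous paragraph, and let $\eps\le\min\{\eps_0,M^{-4}\}$. For $T_C=(M+1)^k$ we have $J=O(k+1)$ and $1/(M\omega)\ge\eps^{-1/4}$, so Theorem~\ref{thm:lower} gives the same order. Dividing the price of crashes by $k$ therefore takes $M^{\Theta(k)}$ local steps per epoch.

\section{Numerical Illustration}\label{sec:num}
This section evaluates the formula \eqref{eq:Pstar}; it reports no simulation. For $\kappa\le M$, the part of $P^\star$ due to crashes has three regimes:
\[
\begin{cases}
\dfrac FM\cdot\dfrac{\sqrt\kappa}\eps,&\eps\ge1/\kappa,\\[2ex]
\dfrac FM\cdot\dfrac\kappa{\sqrt\eps},&\kappa/M^2\le\eps\le1/\kappa,\\[2ex]
F\sqrt\kappa\log\Big(1+\dfrac\kappa{M^2\eps}\Big),&\eps\le\kappa/M^2.
\end{cases}
\]
In the middle regime, crashes limit the error after $P$ epochs to order $(F\kappa/(MP))^2$. In the last regime, once $\eps\le M^{-4}$, restarting after every crash is optimal up to the factor $J$.

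Table~\ref{tab:num} compares $P^\star$ with the costs of crash-free training and of restarting. Constants are omitted, and we have not optimized those in the proofs, so the table shows only the shape of the bounds.

\begin{table}[t]
\centering
\caption{Bounds divided by $\sqrt\kappa$, for $M=1000$, $F=100$, $\kappa=100$}
\label{tab:num}
\begin{tabular}{lrrrr}
\hline
$\eps$&$10^{-1}$&$10^{-2}$&$10^{-4}$&$10^{-8}$\\
\hline
No crashes, $\log(1/\eps)$&2.3&4.6&9.2&18.4\\
$P^\star/\sqrt\kappa$&3.3&14.1&78.5&480\\
Restarting, $(F+1)\log(1/\eps)$&233&465&930&1860\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
When each client reports to a single server, adding servers removes the single point of failure but does not make failures cheap. We determined their cost in epochs, up to the factor $J$, and attained it with one random switch from averaging to tracking. At high accuracy, the number of crashes multiplies the cost of training. Two questions remain open. When $F$ is proportional to $M$, our bounds differ by a logarithmic factor. We have also not determined the least number of server iterations per epoch, or whether the one flooding period can be avoided.

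\end{document}
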